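# Aspirations in inductive inference

Claude

*Autonomous unpublished manuscript*

**Learning computable patterns under unknown i.i.d. noise, with high probability and occasional silence**

**Abstract.** This paper asks what a computable agent can learn when she may fail to finish a prediction, at the cost of that period's payoff. For every $\delta>0$, we construct one agent who learns every computable pattern observed with independent errors of unknown constant rate. With probability at least $1-\delta$, her long-run average payoff equals that of someone who knows both the pattern and the rate. No bound is placed on the pattern's running time, and $\delta$ cannot be zero. The result follows from a guarantee for all computable stochastic processes. Her long-run average loss from the predictions she makes is almost surely zero. With probability at least $1-\delta$, and outside a set of periods of density zero, she makes a prediction whenever the world is at least as predictable as it has ever been.

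## 1. Introduction

### 1.1 Computable induction

A researcher whose models fit poorly must decide whether to keep thinking. The residuals may be noise, or they may follow a law that she has not yet worked out. The forecaster who cannot explain exchange rates and the physician who cannot tell which patients will relapse face the same choice. When is a theory good enough?

Gilboa and Samuelson (2012) show that an agent can learn any member of a countable class of noisy patterns by combining a subjective order over theories with tolerance for error and a taste for stability. She can even find the right tolerance from the data. This agent, however, can evaluate every theory she considers. If her theories are arbitrary computer programs, she cannot tell which will ever return an answer.

When they require the agent to be computable, Gilboa and Samuelson reach a pessimistic conclusion: the world might simulate her and contradict her. They recover learning for noiseless processes with bounded running time. This leaves open whether any computable agent can learn an arbitrary computable law under an unknown amount of noise.

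### 1.2 Silence and aspiration

We let an unfinished computation cost the agent the current period's payoff and nothing more. She can then satisfice, in the sense of Simon (1955). She thinks until a credible theory meets her aspiration level, and is silent if none does.

The difficulty is to choose the level. If it is too high, she waits for theories that do not exist. If it is too low, she accepts a quick theory that treats a slowly computed regularity as noise.

Our agent sets her aspiration by returning to old data. A program that was too slow to help in period 100 eventually finishes, and its record then shows how predictable the world was. Such records give lower confidence bounds on predictability. If the noise does not increase, they also tell her what she can safely wait for today.

### 1.3 Results

The analysis yields three conclusions.

- **Unknown i.i.d. noise does not prevent computable induction.** For each $\delta>0$, one agent attains the optimal long-run payoff, with probability at least $1-\delta$, for every computable pattern and every constant rate of independent errors. The same holds for every computable model driven by discrete i.i.d. shocks of unknown distribution, provided the model allows the shocks to be recovered from the observations.
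- **Learning requires a risk of failure and some uniformity in the noise.** An agent who almost surely learns all computable patterns at one positive error rate fails on some noiseless pattern. If the error rate may move by a known computable amount $r_n$ in period $n$, learning with arbitrary accuracy and confidence is possible exactly when $\sum r_n<\infty$.
- **Convexity determines when an accurate agent can speak.** Take finitely many outcomes and a closed set of situations, each specifying the current outcome distribution and those used so far. An agent can forecast near these situations with arbitrary accuracy and confidence, without forecasting badly elsewhere, exactly when the current distribution is never a mixture of other distributions used so far.

Section 2 presents the model, and Section 3 illustrates it without noise. Section 4 contains the results, the central one being Proposition 1. Section 5 discusses their interpretation and limits. Proofs are in the Appendix.

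The paper adds to a long literature on universal prediction. Solomonoff's (1978) predictor learns all computable processes, and its normalized version learns deterministic subpatterns of arbitrary data (Lattimore et al. 2011), but it is not computable. Predictors that always halt are defeated by diagonalization (Putnam 1963, Oakes 1985, Belot 2020). Guarantees for them restrict the competing theories, for example to polynomial time (Filan et al. 2016) or to primitive recursive rules (Leshem 2026). Bienvenu et al. (2018) show that identifying a computable distribution is impossible even for Bernoulli processes. We ask only for good predictions on average.

Predictors that need not halt, and success measured by frequency, go back to Podnieks (1974); see also Bārzdiņš and Freivalds (1972). We claim no novelty for the noiseless case. We also borrow the parallel search of Levin (1973), the confidence sequences of Darling and Robbins (1967), and the separation of reliability from usefulness of Rivest and Sloan (1988). Holding theories to their promises by means of accounts follows Oesterheld et al. (2023). What appears to be new is that bounds certified on old data let one computable agent dispense with knowledge of both the running time and the noise.

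## 2. The model

### 2.1 Observations

In each period $n=0,1,\ldots$, an outcome $y_n\in Y$ is revealed. The set $Y$ is finite or is the set of integers. A history is $h_n=(y_0,\ldots,y_{n-1})$. We omit the explanatory variables of Gilboa and Samuelson, who note that they are dispensable.

The set $\Delta(Y)$ of distributions on $Y$ carries the Euclidean norm. A *forecast* is a finitely supported distribution with rational probabilities.

### 2.2 The data-generating process

A process $d$ assigns to each history the distribution $d_n=d(h_n)$ of the next outcome. It is *computable* if an algorithm, given $h$ and $k$, returns a forecast within $2^{-k}$ of $d(h)$. It is *independent* if $d_n$ depends only on $n$.

A *computable pattern* is a function $f$ from histories to outcomes, computed by a machine that always halts. For $Y=\{0,1\}$, the pattern is observed with *uniform errors* of rate $\varepsilon\in[0,1/2]$ if, after every history, $y_n\ne f(h_n)$ with probability $\varepsilon$. The number $\varepsilon$ need not be computable.

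### 2.3 Predictions

A *theory* is a Turing machine that reads a history and either returns a forecast or runs forever. Fix any effective enumeration $t_1,t_2,\ldots$ of all theories. This is the agent's subjective order.

A process is *estimable* if there are a theory $t^*$ and $\beta<1$ such that, almost surely, $t^*$ halts on every $h_n$ and

$$\sum_{n<T}\|t^*(h_n)-d_n\|=O(T^\beta). \tag{1}$$

Every computable process is estimable. So is every computable pattern with uniform errors (Lemma 3). The agent is not told $t^*$, $\beta$, or any bound on running time.

An *agent* is also a Turing machine that reads the history. She *speaks* in period $n$ if she halts, in which case she returns a forecast $a_n$. Otherwise she is *silent*. The next period arrives in either case, and her only new information is $y_n$. The agents we construct are deterministic. Our impossibility results also cover agents who have a private sequence of fair coins.

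### 2.4 Payoffs

Silence pays zero. A forecast $a$ pays the score $u(a,y)$. Write $u(a,q)$ for its expectation under $q$, and let $U(q)=\sup_a u(a,q)$.

**Assumption 1.** The score is computable and takes rational values in $[0,1]$. It is proper, so that $U(a)=u(a,a)$ for every forecast $a$. There is a constant $L$ such that $|u(a,q)-u(a,q')|\le L\|q-q'\|$ for all $a,q,q'$.

Two scores satisfy the assumption with $L=1$.

- The *matching score* pays 1 if the outcome equals the agent's guess, and 0 otherwise. Her guess is the most likely outcome under $a$, with ties broken by a fixed rule. Here $U(q)=\max_y q(y)$. This is the payoff of Gilboa and Samuelson.
- The *quadratic score* is $u(a,y)=\frac12+a(y)-\frac12\|a\|^2$. Here $U(q)=\frac12+\frac12\|q\|^2$ and $U(q)-u(a,q)=\frac12\|a-q\|^2$.

The *predictability* of period $n$ is $p_n=U(d_n)$. The agent's *loss* is $\ell_n=p_n-u(a_n,d_n)$ if she speaks, and $\ell_n=p_n$ if she is silent. Her *regret* is the random variable

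$$\limsup_{T\to\infty}\frac1T\sum_{n<T}\ell_n .$$

She *learns* if her regret is zero. By Lemma 1, her realized average payoff then almost surely differs from the average of $p_n$ by a vanishing amount.

## 3. Deterministic processes: The role of silence

**Example 1.** Let a computable pattern be observed without error, and use the matching score. In period $n$, the agent runs the first $\lceil\log_2(n+2)\rceil$ theories in parallel on $h_0,\ldots,h_n$. She follows the first one to finish whose earlier guesses were all correct.

Once a correct theory is on her list, she always speaks. Each wrong guess permanently eliminates a listed theory. She therefore makes $O(\log T)$ wrong guesses in $T$ periods, and her average payoff tends to 1. ♦

Proposition 10 of Gilboa and Samuelson asserts that every computable agent earns at most $1/2$ against some computable pattern. That conclusion holds if the agent always answers, or if one unfinished computation forfeits all later payoffs. Example 1 shows that it fails when the penalty is confined to one period. A process that tries to contradict the agent must wait for her guess, and at some history it waits forever.

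The example relies on the agent's knowing that a perfect theory exists. Suppose the data might instead be fair coin tosses. Over any finite horizon, coin tosses are a mixture of deterministic patterns. Any willingness to settle for chance can therefore be exploited by a pattern that takes long enough to compute. The next section shows how to limit the damage.

## 4. Random processes: Learning what to aspire to

### 4.1 Aspirations

The construction has two parameters. One is a risk $\delta>0$. The other is an *allowance*, a computable nonincreasing sequence of rationals $\eta_n\in[0,1]$ with limit $\eta$. The main case is $\eta_n\equiv0$.

Period $n$ is a *peak* if

$$p_n\ge p_j-\eta_j\qquad\text{for all }j\le n.$$

If predictability is constant or rising, every period is a peak.

A *trial* is a pair $(t,\theta)$ consisting of a theory and a rational threshold. Number the trials effectively by $i=1,2,\ldots$. The *cases* of a trial are the periods $j$ such that $t$ halts on $h_0,\ldots,h_j$ and $U(t(h_j))\ge\theta$. If trial $i$ has at least $m$ cases $j_1<\cdots<j_m$, it yields the *certificate*

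$$C(i,m)=\frac1m\sum_{l=1}^m\big[u(t(h_{j_l}),y_{j_l})-\eta_{j_l}\big]-\mu(i,m).$$

The margin $\mu$ guards against luck. For a positive integer $b$ with $2^{-b}\le\delta$, take

$$\mu(i,m)=\frac1m\Big\lceil\sqrt{m\,\big(b+i+\lceil\log_2(m+1)\rceil\big)}\Big\rceil .$$

For each $i$, this tends to zero as $m$ grows.

For $k\ge1$, *season* $k$ consists of the periods $2^k\le n<2^{k+1}$. The certificate is *available* in season $k$ if $i\le k$, $j_m<k$, and $t$ halts within $k$ steps on each of $h_0,\ldots,h_{j_m}$. The *aspiration* $\gamma_k$ is the maximum of zero and the available certificates.

Thus $\gamma_k$ can be computed at the start of the season and is nondecreasing in $k$. Every certificate eventually becomes available.

### 4.2 Satisficing

In season $k$, the agent's shortlist is $t_1,\ldots,t_s$, where $s$ is the largest integer with $s^{s+1}\le k$. A *list* is a nonempty sequence of distinct shortlisted theories. There are at most $k$ lists. Each opens the season with a balance of $B_k=2^k/k^2$.

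In period $n$, consider the shortlisted theories that halt on all of $h_0,\ldots,h_n$. Rank them by the total number of steps they take, breaking ties by the subjective order. A list is *present* if it is an initial segment of this ranking. Its forecast is that of its last member.

A present list with forecast $a$ is *eligible* if its balance is positive and its promised payoff satisfies

$$U(a)\ge\gamma_k-1/k.$$

The *satisficer* announces the forecast of the shortest eligible list, and adds $u(a,y_n)-U(a)$ to that list's balance. If no list is eligible, she is silent. She is also silent in periods 0 and 1.

Accounts belong to lists because the agent cannot determine which of her earlier deliberations were going to end. She can nevertheless reconstruct the account of any list that is now present, since it depends only on computations that have finished.

**Proposition 1.** *Let Assumption 1 hold. The satisficer is a computable agent, and the following statements hold under every estimable process.*

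*(i) With probability 1, her total loss in the periods before $T$ in which she speaks is at most $\eta T+o(T)$.*

*(ii) With probability at least $1-\delta$, she is silent in only $o(T)$ of the peaks before $T$.*

The proposition assumes nothing about stationarity or the convergence of frequencies. If the world is more predictable than the agent aspires to in a positive fraction of periods, a trial of $t^*$ eventually shows this, and her aspiration rises. The accounts ensure that she earns her aspiration, on average, when she speaks. This gives (i).

With probability at least $1-\delta$, no certificate ever overstates past predictability. Theory $t^*$ can then meet her aspiration at almost every peak, which gives (ii). If she is unlucky and aspires to too much, she may fall silent, but (i) still holds.

### 4.3 Unknown noise

A *shock model* has the form

$$y_n=g(h_n,z_n).$$

The shocks $z_n$ are i.i.d. on a finite set or on the integers, with an arbitrary distribution. The function $g$ is computed by a machine that always halts, and it is one-to-one in $z$ for each history.

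Uniform errors are one example. Another is $y_n=f(h_n)+z_n$, for any computable integer-valued $f$ and any integer-valued i.i.d. noise, with no moment conditions.

**Proposition 2.** *Use the matching or the quadratic score, and fix $\delta>0$. Under every shock model, the satisficer with zero allowance learns with probability at least $1-\delta$.*

*In particular, use the matching score with $Y=\{0,1\}$. For every computable pattern and every uniform error rate $\varepsilon\in[0,1/2]$, her average payoff converges to $1-\varepsilon$ with probability at least $1-\delta$.*

Gilboa and Samuelson evaluate an agent by a Banach limit of her expected average payoffs. By Fatou's lemma, the satisficer earns at least $(1-\delta)(1-\varepsilon)$ under every such criterion. Their Proposition 7 obtains $1-\varepsilon$ by a procedure that calls on an oracle. For computable patterns, removing the oracle thus costs an arbitrarily small amount.

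### 4.4 Certainty and speed

One might hope to remove the risk $\delta$, or to retain the logarithmic error bound of Example 1. Neither is possible.

**Proposition 3.** *Let $Y=\{0,1\}$, use the matching score, and consider any agent.*

*(i) Suppose that, for some $\varepsilon\in(0,1/2]$, she almost surely learns every computable pattern with uniform errors of rate $\varepsilon$. Then for every $\varepsilon'<\varepsilon$, there is a noiseless computable pattern on which her regret is at least $\varepsilon'$ with probability at least $1/2$.*

*(ii) Suppose that she learns every computable pattern, at every uniform error rate, with probability at least $2/3$. Let $c_T\to0$ be a computable sequence of rationals. Then there is a noiseless computable pattern on which, with probability at least $1/2$, she makes more than $c_TT$ wrong guesses before $T$ for infinitely many $T$.*

An agent who never fails under noise must remain willing to accept noise after any finite run of perfect regularity. A slow pattern can exploit this willingness again and again. The satisficer escapes because she eventually treats the run as conclusive.

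### 4.5 Drifting errors

Let $(r_n)$ be a computable sequence of nonnegative rationals. Let $D(r)$ be the set of estimable binary processes for which, under the matching score, $|p_{n+1}-p_n|\le r_n$ for all $n$ almost surely.

**Proposition 4.**

*(i) If $\sum r_n<\infty$, then for all $\eta,\delta>0$, one agent has regret at most $\eta$ with probability at least $1-\delta$ under every process in $D(r)$.*

*(ii) If $\sum r_n=\infty$, then every agent has regret at least $1/4$ with probability at least $1/2$ under some computable process in $D(r)$.*

The pattern may change as abruptly as any program allows. What the agent needs is an assurance that the noise will not eventually become much worse than it has been.

### 4.6 General error structures

Errors may be more frequent when the pattern calls for 1 than when it calls for 0. Predictability then fluctuates, and many periods are not peaks. The agent can respond by measuring predictability in several ways at once. Adding a bonus $w(y)$ to the score leaves every comparison between forecasts unchanged, but it changes which periods are peaks.

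To see how far this goes, let $Y$ be finite. A *situation* is a pair $(K,q)$, where $K\subset\Delta(Y)$ is compact and $q\in K$. With the Hausdorff metric on the first coordinate, situations form a compact space. The situation in period $n$ is $(\{d_0,\ldots,d_n\},d_n)$. The agent does not observe it.

**Proposition 5.** *Let $Y$ be finite and let $\mathcal R$ be a closed set of situations. The following are equivalent.*

*(i) For every $(K,q)\in\mathcal R$, $q$ is an extreme point of the convex hull of $K$.*

*(ii) For all $\zeta,\delta>0$, there are an agent and an open set $\mathcal N\supset\mathcal R$ such that, under every estimable process, the following hold with probability at least $1-\delta$. She is silent in only $o(T)$ of the periods before $T$ whose situation lies in $\mathcal N$, and*

$$\sum_{n<T:\ \text{she speaks}}\|a_n-d_n\|^2\le\zeta T+o(T). \tag{2}$$

To imitate an extreme distribution, the world must use distributions outside the hull of those it has used before. The agent eventually discovers this. A distribution that is not extreme can be imitated without leaving such evidence.

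With two outcomes, no tolerance is needed.

**Proposition 6.** *Let $Y=\{0,1\}$ and $\delta>0$. There is an agent who, under every estimable process, almost surely satisfies (2) with $\zeta=0$. With probability at least $1-\delta$, she is silent in only $o(T)$ of the periods $n<T$ in which $d_n(1)$ is the largest or the smallest of $d_0(1),\ldots,d_n(1)$.*

*In particular, under the matching or quadratic score, she learns with probability at least $1-\delta$ every computable pattern observed with two unknown error rates, one for each value of the pattern.*

**Example 2.** Let $Y$ be finite. Draw $y_n$ from row $f(h_n)$ of an unknown stochastic matrix, where $f$ is a computable pattern. Suppose every diagonal entry is at least a known $\kappa>1/2$.

The possible situations form a closed set. Each row is the unique maximizer of its own coordinate, so it is extreme. The process is estimable by Lemma 3. Proposition 5 therefore gives one agent who, for every such pattern and matrix, forecasts to any prescribed accuracy with any prescribed confidence.

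This can fail at $\kappa=1/2$. Among the rows $(\frac12,\frac14,\frac14)$, $(\frac12,\frac12,0)$, and $(\frac12,0,\frac12)$, the first is the average of the other two. ♦

## 5. Discussion

### 5.1 Subjectivity

Any effective enumeration of theories supports our results. As in Gilboa and Samuelson, the content of the subjective order matters little in the long run.

Computability adds a second subjective element. The agent must decide how much evidence will persuade her, irrevocably, that the world is predictable. Any positive $\delta$ delivers Proposition 2, and smaller values give better guarantees. Proposition 3 shows that she cannot take the limit.

### 5.2 Deadlines

Silence need not be read as an infinitely long deliberation. In the periods where the proof of Proposition 1(ii) guarantees an answer, the agent runs each shortlisted theory for no more steps than $t^*$ takes on $h_0,\ldots,h_n$.

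Her deliberations can therefore be cut off at any finite deadlines that leave time for this and for her bookkeeping. She need not know the deadlines. Cutting off other answers preserves part (i), because losses are nonnegative.

### 5.3 Limitations

Our guarantees concern long-run averages, and the shortlist grows too slowly for practical use. Proposition 1(ii) says little about processes with few peaks. Proposition 5 concerns closed sets of situations and guarantees that extend to a neighborhood of them. Finally, the impossibility results assume that the agent observes only outcomes. Information about how long the world takes to compute, or about her own missed deadlines, would define a different problem.

## Appendix: Proofs

Suppose each history determines whether the current period is *selected* and, if so, a function from $Y$ to $[0,1]$. The *surprise* in a selected period is the realized value of this function minus its conditional expectation. The selection need not be computable. For an agent who uses coins, we condition on the coins.

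**Lemma 1** (Hoeffding 1963, Azuma 1967). *For $x>0$, the probability that at least $m$ periods are selected and the first $m$ surprises sum to at least $x$ is at most $e^{-2x^2/m}$. The same bound holds for a sum of at most $-x$. Almost surely, only finitely many of these sums exceed $m^{2/3}$ in absolute value.*

*Proof.* Let $S_n$ and $N_n$ be the sum and the number of surprises before period $n$. By Hoeffding's lemma, $\exp(\alpha S_n-\alpha^2N_n/8)$ is a nonnegative supermartingale. Stop it at the $m$th selection and take $\alpha=\pm4x/m$. The last claim follows from the Borel–Cantelli lemma. □

**Proof of Proposition 1.**

*Computability.* In period $n$, the agent computes $\gamma_k$ and runs the shortlisted theories in parallel. The present lists appear in order of length.

When a list $\lambda$ appears, each of its members has halted on $h_0,\ldots,h_n$. She thus knows their total running times for every earlier period $j$ of the season. By running the other shortlisted theories for that many steps, she decides whether $\lambda$, and each initial segment of $\lambda$, was present in period $j$.

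A list was used in period $j$ exactly when it was eligible and none of its proper initial segments was. By induction on $j$, she therefore computes the balances of $\lambda$ and all its initial segments, and decides whether $\lambda$ is now eligible. She halts at the first eligible list, if there is one.

*Notation.* Fix an estimable process and a theory $t^*$ satisfying (1). Put $v_n=U(t^*(h_n))$ and $e_n=L\|t^*(h_n)-d_n\|$. By Assumption 1,

$$|v_n-p_n|\le e_n,\qquad |u(t^*(h_n),d_n)-v_n|\le e_n. \tag{3}$$

Let $k(n)$ be the season containing $n$, and let $\gamma=\lim_k\gamma_k$.

*Step 1: Aspirations are probably not too high.* Let $G$ be the event that every certificate is at most the average of $p_j-\eta_j$ over its cases. No forecast has conditional expected payoff above $p_j$. Hence Lemma 1 bounds the probability that $G$ fails by

$$\sum_{i,m\ge1}e^{-2m\mu(i,m)^2}\le\sum_{i,m\ge1}\frac{2^{-2b-2i}}{(m+1)^2}\le\delta .$$

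A certificate available in season $k$ uses only periods before $k$. So on $G$,

$$\gamma_{k(n)}\le p_n\quad\text{at every peak }n\ge2. \tag{4}$$

*Step 2: Aspirations are almost surely high enough.* We claim that, almost surely, the set $\{n:v_n\ge\theta\}$ has density zero for every rational $\theta>\gamma+\eta$.

This set consists of the cases of the trial $(t^*,\theta)$, whose index we call $i$. Suppose its number $m(T)$ of elements before $T$ is at least a fixed positive fraction of $T$ along some unbounded sequence of horizons. By (3) and Lemma 1, for large $T$ in this sequence and $m=m(T)$,

$$C(i,m)\ge\theta-\frac1m\sum_{n<T}e_n-m^{-1/3}-\frac1m\sum_{l\le m}\eta_{j_l}-\mu(i,m).$$

The right side tends to $\theta-\eta$. Every certificate eventually becomes available, so $\gamma\ge\theta-\eta$. There are countably many rational $\theta$, and the claim follows.

The claim implies $\sum_{n<T}(v_n-\gamma-\eta)^+=o(T)$. Using (1), (3), and $\gamma_k\to\gamma$, we obtain, almost surely,

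$$\sum_{2\le n<T}\big(p_n-\gamma_{k(n)}-\eta\big)^+=o(T). \tag{5}$$

*Step 3: Proof of (ii).* For large $k$, theory $t^*$ is shortlisted. In every period of such a season, some present list ends with $t^*$. When a list ending with $t^*$ is used, (3) shows that its balance changes by at least the surprise in its payoff minus $e_n$.

Apply Lemma 1 to the periods of season $k$ in which a given list is used. The probability that some list has a partial sum of surprises below $-2^{2k/3}$ is at most $k2^k\exp(-2\cdot2^{k/3})$, which is summable in $k$. Almost surely, therefore, for all large $k$, every list ending with $t^*$ keeps a balance of at least

$$2^k/k^2-2^{2k/3}-O(2^{\beta k})>0.$$

In these seasons the agent speaks whenever $v_n\ge\gamma_k-1/k$. On $G$, (3) and (4) show that this holds at every peak with $e_n\le1/k$. By (1), only $O(k2^{\beta k})=o(2^k)$ periods of season $k$ have $e_n>1/k$. Summing over seasons proves (ii).

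*Step 4: Proof of (i).* A list is used only when its balance is positive, and one use lowers the balance by at most 1. Over any initial part of season $k$, the changes in all balances thus sum to at least $-k(B_k+1)$. Every forecast used promises at least $\gamma_k-1/k$.

Let $A_T$ be the set of periods before $T$ in which the agent speaks. Then

$$\sum_{n\in A_T}\big(\gamma_{k(n)}-u(a_n,y_n)\big)\le\sum_{1\le k\le\log_2T}\Big(k(B_k+1)+\frac{2^k}{k}\Big)=o(T).$$

By Lemma 1, replacing $u(a_n,y_n)$ with $u(a_n,d_n)$ almost surely changes the left side by $o(T)$. Combining this with (5) gives

$$\sum_{n\in A_T}\ell_n\le\eta\,|A_T|+o(T). \tag{6}$$

This proves (i). □

**Lemma 2.** *Let finitely many scores satisfy Assumption 1 and have the same loss function $U(q)-u(a,q)$. There is a deterministic agent for whom both parts of Proposition 1 hold, with a period counted as a peak if it is a peak for at least one of the scores.*

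*Proof.* Suppose there are $R$ scores. Give each its own aspirations, computed with risk $\delta/R$, and its own account for every list. The agent uses the shortest list that is eligible for some score. She books the period to the first such score and updates only that account.

Whether an account is used depends only on the accounts of its list and of that list's initial segments. The computability argument therefore applies unchanged. Steps 1–3 apply to each score separately, and the $R$ events $G$ hold together with probability at least $1-\delta$. This gives (ii).

Step 4 gives (6) for the periods booked to each score. These sets partition the periods in which she speaks, so summing gives (i). □

**Lemma 3.** *Every shock model is estimable. If $Y$ is finite, so is every process of the form $d(h)=q^{f(h)}$, where $f$ is a computable pattern and the distributions $q^s$, $s\in Y$, are arbitrary.*

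*Proof.* In a shock model with shock distribution $P$, let $t^*$ recover each past shock by searching for the solution of $g(h_j,z)=y_j$. The search halts along the realized path. For $n\ge1$, the theory reports the image under $g(h_n,\cdot)$ of the empirical shock distribution $P_n$. At $n=0$ it reports any forecast.

Since $g(h_n,\cdot)$ is one-to-one, the error is $\|P_n-P\|$. We have $E\|P_n-P\|^2\le1/n$. Hence $\sum_{n\ge1} n^{-2/3}\|P_n-P\|$ has finite expectation and is almost surely finite. This gives (1) with $\beta=2/3$.

In the second case, let $t^*$ report the empirical distribution of outcomes in earlier periods with the current value of $f$, or any forecast if there are none. By Lemma 1, its error after $m$ such periods is almost surely $O(m^{-1/3})$. Summing over the finitely many values of $f$ again gives $\beta=2/3$. □

**Proof of Proposition 2.** The process is estimable by Lemma 3. Each $d_n$ is a relabeling of the shock distribution, and under either score $U$ is unaffected by relabeling. So $p_n$ is constant, and every period is a peak.

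By Proposition 1, with probability at least $1-\delta$, both the loss from speaking and the number of silent periods are $o(T)$. For uniform errors and the matching score, $p_n=1-\varepsilon$, and Lemma 1 gives the convergence of realized payoffs. □

The impossibility results rest on one more lemma. It combines diagonalization by search, as in Sterkenburg (2019), with the representation of a random process as a mixture of more informative ones (see Jackson et al. 1999). We identify an independent process with its sequence of distributions.

**Lemma 4.** *Let $Y$ be finite. Fix an agent, a finite set $J$ of forecasts, a finite sequence $\sigma_0$ of forecasts, a decidable set $B$ of forecast–outcome pairs, and a computable sequence of rationals $c_T$. Let $E_T$ be the event that, in more than $c_TT$ periods $n<T$, she speaks and $(a_n,y_n)\in B$.*

*Suppose that every finite extension $\sigma$ of $\sigma_0$ by elements of $J$ can be continued, within the convex hull of $J$, to an independent process with $\liminf_T\Pr(E_T)>1/2$. Then $\sigma_0$ can be continued within $J$ to a computable independent process under which infinitely many $E_T$ occur with probability at least $1/2$.*

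*Proof.* Given $\sigma$, take the continuation in the hypothesis and a horizon $T>|\sigma|$ with $\Pr(E_T)>1/2$. Write each distribution in positions $|\sigma|,\ldots,T-1$ as the mean of a lottery over $J$. Drawing these lotteries independently leaves the law of the first $T$ outcomes unchanged. Hence some extension $\sigma'$ of $\sigma$ by elements of $J$, of length $T$, has $\Pr(E_T)>1/2$.

Such an extension can be found effectively. For a given candidate, run the agent for $j$ steps on every history shorter than $T$ and every string of $j$ coins. This gives a rational lower bound on $\Pr(E_T)$, and the bounds increase to $\Pr(E_T)$ as $j$ grows. Search over all candidates, of all lengths greater than $|\sigma|$, and all $j$, until a bound exceeds $1/2$.

Starting from $\sigma_0$ and repeating the search produces a computable sequence under which $\Pr(E_T)>1/2$ for infinitely many $T$. The conclusion follows from $\Pr(\limsup E_T)\ge\limsup\Pr(E_T)$. □

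In the next two proofs, $\sigma_0$ is empty, $J$ consists of the two point masses, and $B$ is the set of pairs in which the guess is wrong. The process produced by Lemma 4 is then a noiseless computable pattern, on which each wrong guess causes a loss of 1.

**Proof of Proposition 3.** For a binary string $\sigma$, let $d$ be the pattern $\sigma000\ldots$ with uniform errors of rate $\varepsilon>0$. Let $d'$ be the same process with the errors in the first $|\sigma|$ periods removed. The two processes agree from period $|\sigma|$ on, so learning is the same event under both.

On that event, the frequency of silence tends to zero. By Lemma 1, the frequency of correct guesses almost surely tends to $1-\varepsilon$. So the frequency of wrong guesses tends to $\varepsilon$.

For (i), we may take $\varepsilon'$ to be rational. The law of $d'$ is that of $d$ conditioned on an event of positive probability. The agent therefore learns almost surely under $d'$. With $c_T=\varepsilon'$, we have $\Pr(E_T)\to1$ under $d'$, and Lemma 4 gives the result.

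For (ii), choose $\varepsilon>0$, depending on $\sigma$, with $|\sigma|\varepsilon<1/6$. The laws of $d$ and $d'$ differ by less than $1/6$ in total variation. She therefore learns under $d'$ with probability greater than $1/2$. Since $c_T\to0$, Fatou's lemma gives $\liminf\Pr(E_T)>1/2$ under $d'$. Lemma 4 again applies. □

**Proof of Proposition 4.** For (i), we may take $\eta\le1$ to be rational. Choose $N$ with $\sum_{n\ge N}r_n\le\eta$. Set $\eta_n=1$ for $n<N$ and $\eta_n=\eta$ thereafter. Every period is then a peak, and Proposition 1 applies.

For (ii), suppose an agent has regret below $1/4$ with probability greater than $1/2$ under every computable process in $D(r)$. Continue any noiseless string $\sigma$ by

$$d_n(1)=\min\Big\{\tfrac12,\ \sum_{|\sigma|\le j<n}r_j\Big\},\qquad n\ge|\sigma|.$$

This process is computable, lies in $D(r)$, and eventually consists of fair coin tosses. From then on, the loss is $1/2$ in silent periods and zero otherwise.

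Regret below $1/4$ thus means that the lower frequency of speaking exceeds $1/2$. By Lemma 1, the lower frequency of wrong guesses then almost surely exceeds $1/4$. The hypothesis of Lemma 4 holds with $c_T=1/4$.

We obtain a noiseless computable pattern on which regret is at least $1/4$ with probability at least $1/2$. This pattern lies in $D(r)$, a contradiction. □

**Proof of Proposition 5.**

*(i) implies (ii).* We may take $\zeta\le1$ to be rational. For $w\in\mathbb R^Y$, put $\phi_w(x)=\frac12\|x\|^2+w\cdot x$.

Fix $(K,q)\in\mathcal R$, and let $S$ be the convex hull of $\{(x,\frac12\|x\|^2):x\in K\}$. This set is compact. Because $q$ is extreme, the only point of $S$ with first coordinate $q$ is $(q,\frac12\|q\|^2)$. We can therefore strictly separate $(q,\frac12\|q\|^2+\zeta/2)$ from $S$. That is, for some $w$ and $c$,

$$w\cdot x+\tfrac c2\|x\|^2<w\cdot q+\tfrac c2\|q\|^2+c\zeta/2\qquad\text{for all }x\in K.$$

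Taking $x=q$ shows that $c>0$, so we may normalize $c=1$. Thus

$$\max_{x\in K}\phi_w(x)-\phi_w(q)<\zeta/2. \tag{7}$$

The left side is continuous in $(w,K,q)$. We may therefore take $w$ to be rational, and (7) holds on an open set of situations. By compactness, finitely many such sets cover $\mathcal R$. Let $\mathcal N$ be their union.

Let $W$ be a rational bound on $|w(y)|$ for the finitely many vectors chosen, and put $M=1+2W$. With $u$ the quadratic score, define

$$u_w(a,y)=\frac{u(a,y)+w(y)+W}{M}. \tag{8}$$

These scores satisfy Assumption 1 and share the loss function $\|a-q\|^2/(2M)$. Under $u_w$, predictability is $\phi_w(d_n)/M$ plus a constant.

Take the constant allowance $\zeta/(2M)$. By (7), each period whose situation lies in $\mathcal N$ is a peak for one of the scores. Lemma 2 gives (ii).

*(ii) implies (i).* Suppose $(K,q)\in\mathcal R$ and $q$ is not extreme. Then $q$ is a convex combination of finitely many points $x_i\in K\setminus\{q\}$. Choose a rational $\rho>0$ with $\|x_i-q\|>2\rho$ for all $i$. Take the agent and the set $\mathcal N$ that (ii) provides for $\zeta=\rho^2/4$ and $\delta=1/3$.

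Approximate the points $x_i$, their weights, and a finite net of $K$ by rationals. This gives a finite set $K'$ of forecasts, a subset $J\subset K'$, and a point $q'\in K'$ with three properties:

- $(K',q')\in\mathcal N$;
- $q'$ lies in the convex hull of $J$;
- every element of $J$ is more than $2\rho$ from $q'$.

Let $\sigma_0$ list the elements of $K'$. Let $E_T$ be the event that, in more than $T/2$ periods before $T$, the agent speaks and $\|a_n-q'\|<\rho$.

Continue any finite extension of $\sigma_0$ by elements of $J$ with $q'$ forever. This process is computable, and its situation is eventually $(K',q')$. With probability at least $2/3$, the agent is silent in $o(T)$ periods and satisfies (2). In that case, at most $T/4+o(T)$ of her forecasts are at distance $\rho$ or more from $q'$. Hence $\liminf\Pr(E_T)\ge2/3$.

Lemma 4 gives a computable process, with $d_n\in J$ after $\sigma_0$, under which infinitely many $E_T$ occur with probability at least $1/2$. On $E_T$, her squared errors sum to at least $\rho^2(T/2-|\sigma_0|)$. So (2) fails with probability at least $1/2$, contradicting (ii). □

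**Proof of Proposition 6.** Write $x=q(1)$. If $w$ is the indicator of outcome 1, then $\phi_w(q)=\frac12+x^2$. If it is the indicator of outcome 0, then $\phi_w(q)=\frac12+(1-x)^2$.

Use the two corresponding scores (8), with $W=1$ and zero allowance. Their peaks are the periods in which $d_n(1)$ is a running maximum and a running minimum, respectively. Lemma 2 gives the first two claims.

A computable pattern with two error rates is estimable by Lemma 3. It uses at most two distributions, so every period is a peak for one of the scores. Finally, Assumption 1 gives $\ell_n\le2L\|a_n-d_n\|$ whenever the agent speaks. By the Cauchy–Schwarz inequality, her regret is zero with probability at least $1-\delta$. □
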